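\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defi}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\vt}{\vartheta}
\newcommand{\hvt}{\widehat\vartheta}
\newcommand{\hxi}{\widehat\xi}
\newcommand{\vp}{\varphi}
\newcommand{\ve}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sint}{\mathbin{\raisebox{0.3ex}{\tiny$\bullet$}}}

\begin{document}

\title{A Short Approach to Time-Consistent Mean-Variance Portfolio Selection in Discrete and Continuous Time}
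\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Czichowsky (2013) characterised the time-consistent mean-variance strategies for a square-integrable semimartingale by the structure condition and a F\"ollmer--Schweizer type decomposition of the mean-variance tradeoff. He also gave conditions under which they are limits of the discrete-time solutions. We derive both theorems from one elementary covariance formula. The characterisation is obtained in its full generality, and the argument bypasses a lemma of the original proof that can fail at predictable jumps. The convergence of the strategies and of the F\"ollmer--Schweizer integrands follows from a single error estimate. It holds along increasing partitions with vanishing mesh whenever the structure condition is satisfied and the continuous- and discrete-time mean-variance tradeoffs are uniformly bounded. The restriction to one risky asset and two further hypotheses of the original theorem are not needed.
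\end{abstract}

\section{Introduction}
The mean-variance criterion of Markowitz \cite{M52} is time inconsistent as soon as there is more than one trading period: an investor who re-evaluates her plan at a later date will in general want to change it. Following Strotz \cite{St56}, one can look instead for a strategy that cannot be improved at any date by changing only the current position. Basak and Chabakauri \cite{BC} computed such strategies in Markovian models. Czichowsky \cite{C13} extended the concept to semimartingales under the name \emph{local mean-variance efficiency}, taking Schweizer's local risk minimisation \cite{S08} as a model.

Apart from this definition, \cite{C13} has two main results. The first is a necessary and sufficient condition for local mean-variance efficiency in continuous time (Theorems 4.6 and 4.7 there; we use the numbering of the arXiv version). The second is the convergence of the discrete-time solutions, together with that of the F\"ollmer--Schweizer integrands (Theorems 5.5 and 5.9). The purpose of this paper is to give short and self-contained proofs of both.

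The characterisation is obtained in \cite{C13} by splitting the effect of a local perturbation into three terms and determining the limit of each. We separate it only into a linear and a quadratic part. A covariance formula identifies the limit of the linear part at once. For the quadratic part no limit is required, since it is nonnegative and can be scaled away. This also closes a gap. The quadratic part need not have the limit stated in \cite{C13}, and Lemmas 4.4 and 4.5 there are false in general, as we show in the appendix. The characterisation itself is unaffected.

The convergence proof in \cite{C13} treats in turn the market prices of risk, the mean-variance tradeoffs and the F\"ollmer--Schweizer integrands. For the last of these it follows Briand, Delyon and M\'emin \cite{BDM} and interchanges limits in a doubly indexed family of Picard iterates. This draws on estimates of Pham, Rheinl\"ander and Schweizer \cite{PRS}, on the theory of $\mathcal E$-martingales \cite{CKS} and on the stability of martingale representations \cite{JMP}. The later stability theorem for backward equations of Papapantoleon, Possama\"i and Saplaouras \cite{PPS} also proceeds by Picard iteration. It allows nonlinear generators, but assumes quasi-left-continuity and a predictable representation property in the limit, neither of which is available here.

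We use none of these results. The optimal strategy solves a linear equation in a Hilbert space, and the discrete-time strategy solves a Galerkin type approximation of that equation. Our covariance formula gives the adjoint of the operator involved, which is inverted by one integration by parts. The same formula gives the consistency error of the approximation, which vanishes by dominated convergence. Under the structure condition, the resulting theorem needs only a uniform bound on the mean-variance tradeoffs of the model and of its discretisations, and it holds in any dimension.

Several ideas in our proofs are borrowed. Martingale convergence on $\Omega\times[0,T]$ is the technique of \cite{S08}, and Hunt's lemma is already applied on that space in \cite{C13}. The invertibility in Lemma \ref{l:inv} is a form of the theorem of Monat and Stricker \cite{MS}, and norms with exponential weights were used for this purpose in \cite{PRS}. Duality between linear backward and forward equations goes back to Bismut \cite{B73}. It has been developed into a solution concept and a Galerkin method for equations with Brownian noise by L\"u and Zhang \cite{LZ} and Wang and Zhang \cite{WZ}. Finally, Proposition \ref{p:err} follows the pattern of the lemmas of C\'ea and Strang in finite element analysis; see \cite{Ci}.

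Section \ref{s:pre} fixes the setting and contains the covariance formula. Sections \ref{s:dt} and \ref{s:ct} characterise the optimal strategies in discrete and in continuous time, and Section \ref{s:conv} proves the convergence.

\section{Formulation of the problem and preliminaries}\label{s:pre}
We work in the setting of \cite{C13}. The horizon $T$ is finite, the filtration $(\F_t)_{0\le t\le T}$ on $(\Omega,\F,P)$ satisfies the usual conditions, and $\F=\F_T$. We write $\|\cdot\|_2$ for the norm of $L^2(P)$ and $\cM^2_0$ for the square-integrable martingales null at zero. The price process is an $\R^d$-valued semimartingale $S=S_0+M+A$, where $M\in\cM^2_0$ and $A$ is predictable, null at zero and of square-integrable variation. Fix a strictly increasing, integrable, predictable RCLL process $B$ with $B_0=0$ such that
$$A=\int a\,dB\qquad\text{and}\qquad\la M\ra=\int c\,dB$$
for a predictable vector $a$ and a predictable positive semidefinite matrix $c$; see \cite[Section II.2]{JS}. Let $P_B$ be the finite measure on $\Omega\times[0,T]$ given by $E_B[f]=E[\int_0^Tf\,dB]$.

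The Hilbert space $L^2(M)$ of predictable integrands carries the scalar product $(\vt,\delta):=E_B[\vt^\top c\,\delta]$, whose norm we denote by $\|\cdot\|$. The set of \emph{trading strategies} is
$$\textstyle\Theta:=\big\{\vt\text{ predictable}\ \big|\ \|\vt\|<\infty,\ \int_0^T|\vt^\top a|\,dB\in L^2(P)\big\}.$$
It contains all bounded predictable processes. We write $\vt\sint S=\int\vt\,dS$. For an initial capital $x\in\R$ and a risk aversion $\gamma>0$, the \emph{conditional mean-variance criterion} is
$$U_t(\vt):=x+E[\vt\sint S_T|\F_t]-\frac\gamma2\Var[\vt\sint S_T|\F_t].$$

Every $X\in L^2(P)$ has a unique \emph{Galtchouk--Kunita--Watanabe (GKW) decomposition} $X=E[X|\F_0]+(\Pi X)\sint M_T+L_T$, with $\Pi X\in L^2(M)$ and $L\in\cM^2_0$ strongly orthogonal to $M$. The linear map $\Pi$ satisfies
\begin{equation}\label{e:Pi}
(\Pi X,\delta)=E[X\,(\delta\sint M_T)]\qquad\text{and}\qquad\|\Pi X\|^2\le E\big[\Var[X|\F_0]\big]\le\|X\|_2^2 .
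\end{equation}
A \emph{F\"ollmer--Schweizer (FS) decomposition} of $H\in L^2(P)$ is a representation $H=H_0+\xi\sint S_T+L_T$ with $H_0\in L^2(\F_0)$, $\xi\in\Theta$ and $L$ as before. Thus $\xi\in\Theta$ is an FS integrand of $H$ if and only if
\begin{equation}\label{e:FS}
\Pi(\xi\sint S_T-H)=0 .
\end{equation}

The \emph{structure condition (SC)} holds if $a=c\lambda$ $P_B$-a.e.\ for a predictable $\lambda$ such that the \emph{mean-variance tradeoff} $K:=\int\lambda^\top c\lambda\,dB$ is finite. The Cauchy--Schwarz inequality then gives $(\int_0^T|\vt^\top a|\,dB)^2\le K_T\int_0^T\vt^\top c\,\vt\,dB$. So under (SC), strategies that agree in $L^2(M)$ have the same gains, and we identify them. If moreover $K_T\le\kappa$ for a constant $\kappa$, then
\begin{equation}\label{e:bdd}
\Theta=L^2(M),\qquad\|\vt\sint S_T\|_2\le(1+\sqrt\kappa)\|\vt\|,\qquad E[\vt\sint S_T]=(\lambda,\vt).
\end{equation}

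For a partition $\tau=\{0=t_0<\dots<t_m=T\}$ we set $I_i:=(t_i,t_{i+1}]$ and $\Delta_iY:=Y_{t_{i+1}}-Y_{t_i}$. Let $\cP^\tau$ be the $\sigma$-field generated by the sets $F\times I_i$ with $F\in\F_{t_i}$ and $F\times\{0\}$ with $F\in\F_0$. For $f\in L^1(P_B)$ we have
\begin{equation}\label{e:cond}
E_B[f|\cP^\tau]=\sum_i\frac{E[\int_{I_i}f\,dB\,|\F_{t_i}]}{E[\Delta_iB|\F_{t_i}]}\,\one_{I_i}.
\end{equation}
We call a sequence of partitions $(\tau_n)$ \emph{refining} if $\tau_n\subseteq\tau_{n+1}$ and the mesh tends to zero. In that case $\cP^{\tau_n}$ increases to the predictable $\sigma$-field.

Besides the GKW decomposition and the usual martingale inequalities, we rely on three textbook facts.
\begin{itemize}
\item[(F1)] If $V$ is predictable with square-integrable variation and $R$ is a square-integrable martingale, then $E[R_T(V_t-V_s)|\F_s]=E[\int_{(s,t]}R_-\,dV|\F_s]$ for $s<t$. This expresses that $R_-$ is the predictable projection of $R_T$; see \cite[Section VI.2]{DM}.
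\item[(F2)] On a finite measure space, let $f_n\to f$ a.e.\ with $\sup_n|f_n|$ integrable, and let the $\sigma$-fields $\mathcal G_n$ increase to $\mathcal G$. Then $E[f_n|\mathcal G_n]\to E[f|\mathcal G]$ a.e. This is Hunt's lemma \cite[V.45]{DM}.
\item[(F3)] If $Y$ is a semimartingale and $v$ is predictable and of finite variation, then $d(vY)=v\,dY+Y_-\,dv$; see \cite[I.4.49]{JS}.
\end{itemize}

For $X\in L^2(P)$, let $R$ be the RCLL martingale $R_t=E[X|\F_t]$ and define the predictable process
$$r^\tau(X):=\sum_i(R_--R_{t_i})\one_{I_i}.$$
Along a refining sequence, the left endpoint of the interval containing $t>0$ tends to $t$ strictly from below. Together with Doob's inequality this shows that
\begin{equation}\label{e:r}
r^{\tau_n}(X)\to0\ \text{ pointwise}\qquad\text{and}\qquad|r^{\tau_n}(X)|\le2\sup_{t\le T}|R_t|\in L^2(P).
\end{equation}
Because $r^\tau(X)$ involves $R_-$ and not $R$, this holds at the jump times as well. The following formula is the basis of everything else.

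\begin{lemma}\label{l:cov}
For $X\in L^2(P)$, $\delta\in\Theta$ and each interval $I_i$ of a partition $\tau$,
$$\Cov\big[X,\Delta_i(\delta\sint S)\big|\F_{t_i}\big]=E\Big[\int_{I_i}\delta^\top\big(c\,\Pi X+r^\tau(X)\,a\big)\,dB\,\Big|\F_{t_i}\Big].$$
\end{lemma}
\begin{proof}
The left-hand side equals
$$E[(X-R_{t_i})\Delta_i(\delta\sint M)|\F_{t_i}]+E[(X-R_{t_i})\Delta_i(\delta\sint A)|\F_{t_i}].$$
For the first term use $\la R,\delta\sint M\ra=\int\delta^\top c\,\Pi X\,dB$, and for the second apply (F1) with $V=\delta\sint A$.
\end{proof}

We also record the effect of perturbing $\vt$ by $\delta$ on one interval. With $G_i:=\Delta_i(\delta\sint S)$, expanding the variance gives
\begin{equation}\label{e:exp}
U_{t_i}(\vt)-U_{t_i}(\vt+\delta\one_{I_i})=\gamma\Cov[\vt\sint S_T,G_i|\F_{t_i}]-E[G_i|\F_{t_i}]+\frac\gamma2\Var[G_i|\F_{t_i}].
\end{equation}

\section{Discrete Time}\label{s:dt}
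Fix a partition $\tau$, and freeze both $S$ and the filtration on each interval $[t_i,t_{i+1})$. The resulting process $S^\tau$ is again a market as in Section \ref{s:pre}. We mark the associated objects by $\tau$. They are expressed through
$$m_i:=E[\Delta_iS|\F_{t_i}]\qquad\text{and}\qquad\Gamma_i:=\Cov[\Delta_iS|\F_{t_i}]$$
as follows. The elements of $\Theta_\tau$ are the $\cP^\tau$-measurable processes $\delta=\sum_i\delta_i\one_{I_i}$ with $\delta_i^\top\Delta_iS\in L^2(P)$ for all $i$, and $\delta\sint S^\tau_T=\delta\sint S_T$. The martingale part of $S^\tau$ has increments $\Delta_iS-m_i$, so that
\begin{equation}\label{e:disc}
(\vt,\delta)_\tau=\sum_iE[\vt_i^\top\Gamma_i\delta_i]\qquad\text{and}\qquad\Gamma_i(\Pi_\tau X)_i=\Cov[X,\Delta_iS|\F_{t_i}].
\end{equation}
Condition (SC) for $S^\tau$ reads $m_i=\Gamma_i\lambda^\tau_i$, and then $K^\tau_T=\sum_i(\lambda_i^\tau)^\top\Gamma_i\lambda_i^\tau$.

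\begin{defi}[\cite{C13}]
A strategy $\vt\in\Theta_\tau$ is \emph{locally mean-variance efficient (LMVE)} for $S^\tau$ if $U_{t_i}(\vt)\ge U_{t_i}(\vt+\delta\one_{I_i})$ $P$-a.s.\ for all $i$ and all $\delta\in\Theta_\tau$.
\end{defi}

The next lemma is the first-order condition of \cite[Section 3]{C13}, written in terms of the terminal gain.

\begin{lemma}\label{l:dt}
A strategy $\vt\in\Theta_\tau$ is LMVE for $S^\tau$ if and only if $S^\tau$ satisfies (SC) and $\gamma\Pi_\tau(\vt\sint S_T)=\lambda^\tau$.
\end{lemma}
\begin{proof}
The condition says that all the vectors $g_i:=\gamma\Gamma_i(\Pi_\tau(\vt\sint S_T))_i-m_i$ vanish. By \eqref{e:disc}, the right-hand side of \eqref{e:exp} is $\delta_i^\top g_i+\frac\gamma2\delta_i^\top\Gamma_i\delta_i$, which is nonnegative if $g_i=0$. For the converse, take $\delta=\pm e_j/k$ with the unit vectors $e_j$ of $\R^d$ and let $k\to\infty$.
\end{proof}

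\section{Continuous Time}\label{s:ct}
In continuous time, the loss \eqref{e:exp} is measured per unit of $B$ and is required to be nonnegative only in the limit.

\begin{defi}[\cite{C13}]
For $\vt,\delta\in\Theta$ and a partition $\tau$, let
$$u^\tau[\vt,\delta]:=\sum_i\frac{U_{t_i}(\vt)-U_{t_i}(\vt+\delta\one_{I_i})}{E[\Delta_iB|\F_{t_i}]}\,\one_{I_i}.$$
The strategy $\vt$ is \emph{LMVE} if $\liminf_nu^{\tau_n}[\vt,\delta]\ge0$ $P_B$-a.e.\ for every refining sequence $(\tau_n)$ and every $\delta\in\Theta$.
\end{defi}

Lemma \ref{l:cov} allows us to argue almost exactly as in discrete time.

\begin{thm}\label{t:foc}
A strategy $\vt\in\Theta$ is LMVE if and only if $S$ satisfies (SC) with $\lambda\in L^2(M)$ and
\begin{equation}\label{e:foc}
\gamma\Pi(\vt\sint S_T)=\lambda,\qquad\text{or equivalently}\qquad\vt=\frac1\gamma\lambda-\Pi(\vt\sint A_T).
\end{equation}
\end{thm}
\begin{proof}
Put $X:=\vt\sint S_T$ and $g:=\gamma c\,\Pi X-a$. The stated condition means that $g=0$ $P_B$-a.e. Fix $\delta\in\Theta$ and a refining sequence $(\tau_n)$. By \eqref{e:exp}, Lemma \ref{l:cov} and \eqref{e:cond}, we have for $\ve\in\R$ that
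$$u^{\tau_n}[\vt,\ve\delta]=\ve\,E_B\big[\delta^\top g+\gamma\,r^{\tau_n}(X)\,\delta^\top a\,\big|\cP^{\tau_n}\big]+\frac\gamma2\ve^2q_n,\qquad q_n:=\sum_i\frac{\Var[G_i|\F_{t_i}]}{E[\Delta_iB|\F_{t_i}]}\one_{I_i},$$
where the sum runs over the intervals of $\tau_n$. Both $\delta^\top g$ and $\sup_t|R_t|\,|\delta^\top a|$ are in $L^1(P_B)$ by the Cauchy--Schwarz inequality. So \eqref{e:r} and (F2) show that the conditional expectation tends $P_B$-a.e.\ to the predictable process $\delta^\top g$. Moreover $q_n\ge0$ and
$$E_B[q_n]\le\sum_iE[G_i^2]\le2\|\delta\|^2+2E\Big[\Big(\int_0^T|\delta^\top a|\,dB\Big)^2\Big],$$
so that $q:=\liminf_nq_n$ is finite $P_B$-a.e.\ by Fatou's lemma. Hence
$$\liminf_nu^{\tau_n}[\vt,\ve\delta]=\ve\,\delta^\top g+\frac\gamma2\ve^2q\qquad P_B\text{-a.e.}$$
This is nonnegative if $g=0$. Conversely, if $\vt$ is LMVE, then taking $\delta=e_j$ and $\ve=\pm1/k$ and letting $k\to\infty$ gives $g=0$.
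\end{proof}

The global description of LMVE strategies is now, as in \cite{C13}, a rearrangement of \eqref{e:foc}.

\begin{thm}\label{t:glob}
An LMVE strategy exists if and only if $S$ satisfies (SC), $K_T\in L^1(P)$ and
\begin{equation}\label{e:K}
K_T=\widehat K_0+\hxi\sint S_T+\widehat L_T
\end{equation}
for some $\widehat K_0\in L^2(\F_0)$, $\hxi\in L^2(M)$ with $\lambda-\hxi\in\Theta$, and $\widehat L\in\cM^2_0$ strongly orthogonal to $M$. The LMVE strategies are then exactly the processes $\hvt=\frac1\gamma(\lambda-\hxi)$ arising from such decompositions. They satisfy $\Pi(\hvt\sint A_T)=\frac1\gamma\hxi$ and
\begin{align}
E\Big[\int_t^T\hvt\,dS\,\Big|\F_t\Big]&=\frac1\gamma\big(\widehat K_0+\hxi\sint S_t+\widehat L_t-K_t\big),\label{e:Z}\\
U_t(\hvt)&=x+\frac1\gamma\big(\widehat K_0+\lambda\sint M_t+\widehat L_t\big)\notag\\
&\qquad-\frac1{2\gamma}E\big[K_T-K_t+\la\widehat L\ra_T-\la\widehat L\ra_t\big|\F_t\big].\label{e:U}
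\end{align}
If $K_T\in L^2(P)$, then $\hxi\in\Theta$ and \eqref{e:K} is an FS decomposition.
\end{thm}
\begin{proof}
By Theorem \ref{t:foc} we may assume (SC) and $E[K_T]=\|\lambda\|^2<\infty$. Let $\hvt\in\Theta$ and $\hxi$ be related by $\hxi=\lambda-\gamma\hvt$. Since $\lambda\sint S=\lambda\sint M+K$, equation \eqref{e:K} is the same as
$$\gamma\,\hvt\sint S_T=\widehat K_0+\lambda\sint M_T+\widehat L_T .$$
Such a representation exists precisely when \eqref{e:foc} holds for $\hvt$. This proves the equivalence and the formula for $\Pi(\hvt\sint A_T)$. Taking the conditional mean and variance in the last display gives \eqref{e:Z} and \eqref{e:U}. Finally, $K_T\in L^2(P)$ means that $\lambda\in\Theta$, and then $\hxi\in\Theta$.
\end{proof}

\begin{remark}
Theorems \ref{t:foc} and \ref{t:glob} are Theorems 4.6 and 4.7 of \cite{C13}. The latter also lists the form of \eqref{e:U} obtained by substituting $\lambda\sint M=(\gamma\hvt+\hxi)\sint S-K$. In that form, the term printed as $K_T-K_t$ should read $K_T+K_t$.
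\end{remark}

\section{Convergence of solutions}\label{s:conv}
Throughout this section, $S$ satisfies (SC) and $K_T\le\kappa$ for a constant $\kappa$. We set $C:=2e^{2\kappa}$. Both \eqref{e:FS} and \eqref{e:foc} are equations for the operator $\vt\mapsto\Pi(\vt\sint S_T)$, and we begin by inverting it. We pass to the adjoint because it acts forward in time, where the jumps of $K$ enter with a favourable sign whatever their size.

\begin{lemma}\label{l:inv}
The map $\vt\mapsto\Pi(\vt\sint S_T)$ is a bijection of $L^2(M)$, and $\|\vt\|\le C\|\Pi(\vt\sint S_T)\|$.
\end{lemma}
\begin{proof}
For $\delta\in L^2(M)$ put $N:=\delta\sint M$ and $D\delta:=N_-\lambda$. By Doob's inequality, $D$ is a bounded operator on $L^2(M)$. Lemma \ref{l:cov}, applied to $N_T$, the strategy $\vt$ and the partition $\{0,T\}$, gives
$$\big(\Pi(\vt\sint S_T),\delta\big)=E[N_T\,(\vt\sint S_T)]=(\vt,\delta+D\delta).$$
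So our map is the adjoint of $I+D$, and it suffices to show that $I+D$ has an inverse of norm at most $C$.

Let $v:=e^{-4K}$ and $\|\delta\|_v:=\|\sqrt v\,\delta\|$, so that $\|\delta\|_v\le\|\delta\|\le e^{2\kappa}\|\delta\|_v$. We have $dv\le-4v\,dK$, with equality for the continuous parts and with $\Delta v=-v(e^{4\Delta K}-1)\le-4v\Delta K$ at the jumps. The martingale $N^2-\la N\ra$ has an integrable supremum and $v$ is bounded and predictable, so $v\sint(N^2-\la N\ra)$ is a martingale. Therefore (F3) yields
$$0\le E[v_TN_T^2]=E\Big[\int_0^Tv\,d\la N\ra+\int_0^TN_-^2\,dv\Big]\le\|\delta\|_v^2-4\|D\delta\|_v^2 .$$
Thus $D$ has norm at most $\frac12$ for $\|\cdot\|_v$. By the Neumann series, $I+D$ has an inverse of norm at most $2$ for $\|\cdot\|_v$, and hence at most $C$ for $\|\cdot\|$.
\end{proof}

The lemma applies to every market whose mean-variance tradeoff is bounded by $\kappa$. Using it on the intervals of a partition compares the discrete- and continuous-time norms.

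\begin{lemma}\label{l:norm}
For every partition $\tau$ and every $\cP^\tau$-measurable $\delta$ we have $\|\delta\|\le C\|\delta\|_\tau$. In particular, $\Theta_\tau\subseteq\Theta$ and $S^\tau$ satisfies (SC).
\end{lemma}
\begin{proof}
By monotone convergence we may assume that $\delta$ is bounded. Apply Lemma \ref{l:inv} and \eqref{e:Pi} to the market restricted to $[t_i,t_{i+1}]$, whose initial $\sigma$-field is $\F_{t_i}$. This gives $\|\delta\one_{I_i}\|^2\le C^2E\big[\Var[\delta_i^\top\Delta_iS|\F_{t_i}]\big]$, and we sum over $i$.

To obtain (SC), let $\delta_i$ be the orthogonal projection of $m_i$ onto the kernel of $\Gamma_i$. Then $\|\delta\|_\tau=0$, hence $\|\delta\|=0$, and so $\sum_i|\delta_i|^2=\delta\sint S_T=0$. Thus $m_i$ lies in the range of $\Gamma_i$.
\end{proof}

The next estimate covers FS integrands ($\rho=0$) and LMVE strategies ($\rho=1/\gamma$ and $H=H'=0$) together.

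\begin{prop}\label{p:err}
Let $\tau$ be a partition with $K^\tau_T\le\kappa$, and let $\rho\in\R$ and $H,H'\in L^2(P)$. Then there are unique $\psi\in\Theta$ and $\psi^\tau\in\Theta_\tau$ with
$$\Pi(\psi\sint S_T-H)=\rho\lambda\qquad\text{and}\qquad\Pi_\tau(\psi^\tau\sint S_T-H')=\rho\lambda^\tau .$$
With $X:=\psi\sint S_T-H$, we have for every $\vp\in\Theta_\tau$ that
\begin{equation}\label{e:err}
\|\psi^\tau-\vp\|\le C^2\Big(\|H'-H\|_2+(1+\sqrt\kappa)\|\psi-\vp\|+C\|r^\tau(X)\lambda\|\Big).
\end{equation}
\end{prop}
\begin{proof}
Existence and uniqueness follow from Lemma \ref{l:inv} for $S$ and for $S^\tau$. Let $\delta\in\Theta_\tau$. Taking expectations in Lemma \ref{l:cov}, summing over $i$ and using \eqref{e:disc} gives
$$(\Pi_\tau X,\delta)_\tau=(\Pi X+r^\tau(X)\lambda,\delta).$$
Here $\Pi X=\rho\lambda$, and $(\lambda,\delta)=E[\delta\sint S_T]=(\lambda^\tau,\delta)_\tau$ by \eqref{e:bdd}. So $(\Pi_\tau X-\rho\lambda^\tau,\delta)_\tau=(r^\tau(X)\lambda,\delta)$ for all $\delta\in\Theta_\tau$, and Lemma \ref{l:norm} implies that
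\begin{equation}\label{e:cons}
\|\Pi_\tau X-\rho\lambda^\tau\|_\tau\le C\|r^\tau(X)\lambda\| .
\end{equation}
By the definitions of $\psi^\tau$ and $X$,
$$\Pi_\tau\big((\psi^\tau-\vp)\sint S_T\big)=\Pi_\tau\big(H'-H+(\psi-\vp)\sint S_T\big)-(\Pi_\tau X-\rho\lambda^\tau).$$
The $\|\cdot\|_\tau$-norm of the left-hand side is at least $C^{-2}\|\psi^\tau-\vp\|$, by Lemma \ref{l:inv} for $S^\tau$ and Lemma \ref{l:norm}. That of the right-hand side is at most the bracket in \eqref{e:err}, by \eqref{e:Pi}, \eqref{e:bdd} and \eqref{e:cons}.
\end{proof}

It remains to let the mesh tend to zero.

\begin{thm}\label{t:conv}
Suppose that $S$ satisfies (SC) and that $K_T$ is bounded. Let $(\tau_n)$ be a refining sequence with $\sup_{n\ge n_0}\|K_T^{\tau_n}\|_{L^\infty(P)}<\infty$ for some $n_0\in\N$. Then:
\begin{itemize}
\item[1)] If $H^n\to H$ in $L^2(P)$, the FS integrands $\hxi^n$ of $H^n$ for $S^{\tau_n}$, $n\ge n_0$, and $\hxi$ of $H$ for $S$ exist and are unique, and $\hxi^n\to\hxi$ in $L^2(M)$.
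\item[2)] The LMVE strategies $\hvt^n$ for $S^{\tau_n}$, $n\ge n_0$, and $\hvt$ for $S$ exist and are unique, and $\hvt^n\to\hvt$ in $L^2(M)$.
\end{itemize}
\end{thm}
\begin{proof}
Choose $\kappa$ to bound $K_T$ and all $K^{\tau_n}_T$ with $n\ge n_0$. In view of \eqref{e:FS}, Lemma \ref{l:dt} and Theorem \ref{t:foc}, it suffices to show that $\psi^{\tau_n}\to\psi$ in Proposition \ref{p:err} when $H'=H^n\to H$. By \eqref{e:r} and dominated convergence,
$$\|r^{\tau_n}(X)\lambda\|^2=E\Big[\int_0^T\big(r^{\tau_n}(X)\big)^2\,dK\Big]\longrightarrow0 .$$
If $\vp$ is bounded and $\cP^{\tau_k}$-measurable for some $k$, then $\vp\in\Theta_{\tau_n}$ for all $n\ge k$, and \eqref{e:err} gives
$$\limsup_n\|\psi^{\tau_n}-\psi\|\le\big(1+C^2(1+\sqrt\kappa)\big)\|\psi-\vp\| .$$
Such $\vp$ are dense in $L^2(M)$. Indeed, bounded predictable processes $f$ are dense, and $E_B[f|\cP^{\tau_k}]\to f$ boundedly and $P_B$-a.e., hence in $L^2(M)$ because $c$ is $P_B$-integrable. The right-hand side can therefore be made arbitrarily small.
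\end{proof}

\begin{remark}
Parts 1) and 2) contain Theorems 5.5 and 5.9 of \cite{C13}. Those results assume in addition that $d=1$, that the jumps of $K^{\tau_n}$ are eventually bounded by a constant $b<1$, and that the quotients $\Var[\Delta_iA|\F_{t_i}]/E[\Delta_i\la M\ra|\F_{t_i}]$ tend to zero uniformly.
\end{remark}

\appendix
\section{The quadratic term at predictable jumps}
This appendix is not used in the proofs above. It explains why we did not try to identify the limit of $q_n$ in Theorem \ref{t:foc}. Applied to the process $A$, Lemma 4.4 of \cite{C13} asserts that
$$f_n:=\sum_i\frac{\Var[\Delta_iA|\F_{t_i}]}{E[\Delta_iB|\F_{t_i}]}\,\one_{I_i}\longrightarrow0\qquad P_B\text{-a.e.}$$
along every refining sequence. Its proof uses Fubini's theorem to pass from $P$-a.s.\ convergence at each fixed time to $P_B$-a.e.\ convergence. This step is not valid in general, since $P_B$ can charge the graph of a random time with a continuous distribution. The following example shows that the assertion itself can fail. A related failure of convergence for discretised compensators is classical; see \cite{DD}.

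\begin{example}
Let $T=1$, let $W$ be a Brownian motion and $\sigma$ its hitting time of $1$, and let $\zeta$ be an independent symmetric random sign. Set $A_t:=\one_{\{\sigma\le t\}}$, $M:=\zeta A$ and $S:=M+A$, with the usual augmentation of the filtration generated by $W$ and $M$. Then $A$ is predictable, $M$ is a martingale with $\la M\ra=A$, and (SC) holds with $\lambda=1$ and $K=A\le1$. Take $B_t:=t+A_t$ and the dyadic partitions of mesh $h=2^{-n}$, $n\ge1$. With $p_i:=P[\sigma\in I_i|\F_{t_i}]$ we have
$$f_n=\sum_i\frac{p_i(1-p_i)}{h+p_i}\,\one_{I_i}\le1\qquad\text{and}\qquad E_B[f_n]=\sum_iE[p_i(1-p_i)].$$
Let $\Phi$ be the standard normal distribution function. By the reflection principle, $p_i$ lies in $[2\Phi(-2),2\Phi(-1)]$ on the event
$$F_i:=\big\{\sigma>t_i,\ \sqrt h\le1-W_{t_i}\le2\sqrt h\big\}.$$
Again by reflection, $1-W_t$ has on $\{\sigma>t\}$ the density $2(2\pi t)^{-1/2}e^{-(1+y^2)/(2t)}\sinh(y/t)$ for $y>0$. This is at least $c_0y$ for $t\in[\frac12,1]$ and $y\in(0,2]$, with a constant $c_0>0$. Hence $P[F_i]\ge c_0h$ for each of the $1/(2h)$ grid points $t_i\in[\frac12,1)$, and so $\inf_nE_B[f_n]>0$. By bounded convergence, $f_n$ does not tend to zero $P_B$-a.e.

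In the same model, $u^{\tau_n}[0,1]=(\frac\gamma2-1)E_B[a|\cP^{\tau_n}]+\frac\gamma2f_n$. The first summand already converges to $(\frac\gamma2-1)a$, which is the limit of $u^{\tau_n}[0,1]$ asserted in Lemma 4.5 of \cite{C13}. So that lemma fails here as well.
\end{example}

\end{document}
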